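# Free entries and density of linear balanced matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A (0,1) matrix is linear if it has no 2×2 submatrix of ones. We ask how many ones of a linear balanced matrix are needed to keep it balanced.

We show that in every nonzero linear balanced matrix, more than two thirds of the ones can be turned to zero, in any combination, without destroying balancedness. The fraction is best possible, even for changes of a single entry.

We also determine the maximum number of ones in a linear balanced matrix with a given total number of rows and columns. A nonsingular linear balanced matrix of order $k$ has fewer than $3k$ ones, and the constant 3 cannot be lowered.

*Key words:* Balanced matrices, star cutsets, chords, extremal problems.

## 1. Introduction

### 1.1. The main results and their implications

We identify a (0,1) matrix with the bipartite graph that has a node for each row and column and an edge for each one. A cycle is *odd* if its length is 2 modulo 4. The graph is *balanced* if every odd cycle has a chord, and *linear* if it has no cycle of length four.

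Call a set $F$ of edges of a balanced graph *free* if the graph remains balanced whichever subset of $F$ is deleted. All the edges form a free set exactly when there is no odd cycle. At the other extreme, Conforti and Rao (1992) conjectured that every balanced graph with an edge has a free set of size one. We ask where linear balanced graphs lie between these extremes. The answer (Theorem 4.2 and Example 4.3) is as follows.

*A linear balanced graph with $e\ge1$ edges has a free set of more than $2e/3$ edges. For infinitely many $e$, there is such a graph in which at most $2e/3+4$ edges can be deleted even singly.*

Thus fewer than a third of the ones suffice to keep a linear matrix balanced, whatever (0,1) values are given to the other ones. The free set is described explicitly in Section 3.

We next ask how many ones there can be in all, and prove the following (Theorems 7.1 and 6.3, Corollary 6.2).

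*The maximum number of edges of a linear balanced graph with $n\ge2$ nodes is*
$$2n+4-\lceil 2\sqrt n\,\rceil-\lceil 2\sqrt{n+1}\,\rceil .$$

*At least one tenth of the nodes of a linear balanced graph have degree at most two.*

*A nonsingular linear balanced matrix of order $k$ has fewer than $3k$ ones. A cycle of length $L$ in a linear balanced graph has fewer than $L/2$ chords.*

The constants 3 and 1/2 are best possible. We do not claim this for 1/10.

### 1.2. Earlier work

Berge (1972) showed that balanced matrices have integral packing and covering polytopes. Hence the entries of a free set can be switched off at will with no loss of integrality. The graphs with no odd cycle were described by Yannakakis (1985). Conforti and Rao (1992) proved that every other linear balanced graph has a star cutset. A decomposition of all balanced matrices followed in Conforti, Cornuéjols and Rao (1999).

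The work closest to ours is that of Aboulker, Radovanović, Trotignon, Trunck and Vušković (2014). They proved that a linear balanced graph with at least two nodes has two nodes of degree at most two. This settles the conjecture above for linear graphs, and it bounds the number of edges by $2n-O(1)$. Their theorem also covers $(0,\pm1)$ matrices, which we do not treat. For (0,1) matrices we replace one deletable edge by two thirds of the edges, two nodes by a tenth of the nodes, and $2n-O(1)$ by the exact maximum. Their idea of a minimally-sided double star cutset is used in Section 5.

For a related extremal problem, in which cycles are excluded by their length modulo 4 whether or not they have chords, see Győri et al. (2023).

## 2. Definitions and notation

All graphs are simple and bipartite, and the two colour classes are called *sides*. We write $n(G)$ and $e(G)$ for the numbers of nodes and edges, and $d(x)$ for the degree of $x$. A *hole* is a chordless cycle. The set $N[x]$ consists of $x$ and its neighbors, and it is a *star cutset* if $G-N[x]$ is disconnected. A 2-connected graph has at least three nodes.

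A cycle of length six is either an odd hole or has a chord that creates a cycle of length four. So a linear balanced graph has girth at least eight.

Given an edge $uv$ of a connected graph, the *level* of a node is its distance from $\{u,v\}$. A node is *far* if its level is at least three.

**Remark 2.1.** If the girth is at least eight, the nodes of level at most two induce a tree, and each node of level three has exactly one neighbor in this tree. Hence every cycle contains two adjacent far nodes.

**Remark 2.2.** If $G$ is 2-connected and $W$ is a component of $G-N[z]$, then at least two neighbors of $z$ have a neighbor in $W$.

We use two published results.

**Theorem 2.3** (Conforti and Rao, 1992, Theorem 9.3 and Lemma 3.1). *Let $G$ be a linear balanced graph.*

(i) *Let $uv$ be the unique chord of a cycle $C$. Then the two neighbors of $v$ along $C$ lie in different components of $G-N[u]$, or the two neighbors of $u$ along $C$ lie in different components of $G-N[v]$.*

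(ii) *If $G$ has an odd cycle, then $G$ has a star cutset.*

The cycle in (i) is necessarily odd, because its chord divides it into two holes.

**Theorem 2.4** (Yannakakis, 1985; see Aboulker et al., 2014, Theorem 2.4). *Let $G$ be 2-connected with no odd cycle. Then either all nodes on one side have degree two, or the nodes can be partitioned into two sets, each containing a cycle, with exactly two edges between them.*

## 3. Split edges and odd cycles

In this section we extend Theorem 2.3(i) from cycles with a unique chord to all odd cycles.

**Definition 3.1.** An edge $xy$ of a 2-connected graph $G$ is *split at $x$* if $y$ has neighbors in two different components of $G-N[x]$. It is a *split edge* if it is split at $x$ or at $y$. The number of split edges is denoted by $\sigma(G)$.

By Theorem 2.3(i), in a 2-connected linear balanced graph the unique chord of a cycle is always a split edge. Deleting an edge that is not split may create new split edges. The next lemma shows that subdividing it does not.

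**Lemma 3.2.** *Let $G$ be 2-connected, linear and balanced, and let $f=xy$ be an edge that is not split. Obtain $G'$ by replacing $f$ with a path $x,w_1,w_2,w_3,w_4,y$. Then $G'$ is 2-connected, linear and balanced, and every split edge of $G'$ is a split edge of $G$.*

**Proof.** Clearly $G'$ is 2-connected and linear. A hole of $G'$ through the new path comes from a hole of $G$ that is shorter by four. Any other hole of $G'$ is a hole of $G$, since $f$ is not the unique chord of a cycle. So $G'$ is balanced.

Write $N'$ for neighborhoods in $G'$, and let $zt$ be split at $z$ in $G'$. Node $t$ has degree at least three, so it belongs to $G$. The graph $G'-N'[w_1]$ is $G-x$ with a pendant path at $y$, so it is connected. Hence $z\ne w_1$, and likewise $z\ne w_4$. Thus $zt$ is an edge of $G-f$.

Let $p,p'$ be neighbors of $t$ in different components of $G'-N'[z]$. Suppose one of them is new, say $t=x$ and $p=w_1$. Then $z\neq y$ and $z$ is on the side of $y$, so the path $w_1,\dots,w_4,y$ avoids $N'[z]$. We may therefore replace $p$ by $y$. So we can assume that $p,p'$ are neighbors of $t$ in $G$. They are on the side of $z$, hence outside $N[z]$.

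Any path of $G-N[z]$ yields a path of $G'-N'[z]$ with the same ends, on subdividing $f$ if it occurs. So $p$ and $p'$ lie in different components of $G-N[z]$, and $zt$ is split in $G$. □

**Theorem 3.3.** *In a 2-connected linear balanced graph $G$, the edges that are not split form a free set. Equivalently, every odd cycle has a chord that is a split edge.*

**Proof.** Let $F$ be a set of edges that are not split. Subdivide them one at a time as in Lemma 3.2. At each step the remaining edges of $F$ are still not split, so the final graph is balanced. It contains $G-F$ as an induced subgraph. □

## 4. Lobes and the number of split edges

In this section we prove the following result, which does not require balancedness.

**Theorem 4.1.** *Every 2-connected bipartite graph $G$ of girth at least eight satisfies $e(G)\ge 3\sigma(G)+8$.*

**Proof.** Let $V$ be the node set. A nonempty set $X\subset V$ is a *lobe with center* $u\notin X$ if $G-X$ is 2-connected and every node outside $X$ with a neighbor in $X$ belongs to $N[u]$.

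*Claim 1.* Let $W$ be a component of $G-N[z]$, and let $B$ be a 2-connected block of $G-W$. Then $z\in B$, no node of $B\setminus\{z\}$ has a neighbor outside $B\cup W$, and $V\setminus B$ is a lobe with center $z$.

*Proof.* A path between nodes outside $W$ enters and leaves $W$ through neighbors of $z$, so it can be rerouted through $z$. Since $G$ is 2-connected, it follows that $G-W$ is connected and has no cut node except possibly $z$. This gives the first two assertions. The third follows because every node outside $W$ with a neighbor in $W$ is adjacent to $z$.

We argue by induction on $n(G)$. If $\sigma(G)=0$, the girth gives $e(G)\ge8$. Otherwise some $G-N[z]$ has two components $W,W'$. By Remark 2.2, $G-W$ has a cycle through $z$ and $W'$. So $G$ has a lobe, by Claim 1.

Choose a smallest lobe $X$, with center $u$. Let $Y=V\setminus X$, and let $A$ be the set of neighbors of $u$ in $Y$. Let $j$ be the number of edges between $A$ and $X$. Each node of $X$ has at most one neighbor in $Y$, because there is no cycle of length three or four.

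*Claim 2.* If $z\in X$, then $G-N[z]$ is connected.

*Proof.* The set $Y\setminus N[z]$ is connected, since it omits at most one node of $Y$. A second component $W$ would lie in $X$. By Claim 1, the block of $G-W$ containing $Y$ would contain $z$, and its complement would be a smaller lobe.

*Claim 3.* Suppose $t\in X$ is adjacent to $z$ and has neighbors in two components $W,W'$ of $G-N[z]$. Then both $W$ and $W'$ meet $Y$.

*Proof.* Suppose $W\subseteq X$. We first find a path from $t$ to $Y$ that avoids $W\cup\{z\}$. If $W'$ meets $Y$, take a path through $W'$. If $W'\subseteq X$, take any path from $t$ to $Y$ in $G-z$. If it meets $W\cup W'$, we may assume by symmetry that its last node in this set is in $W'$, and we reroute the earlier part through $W'$.

By Claim 1, this path lies in the block $B$ of $G-W$ that contains $Y$. So $t\in B$, and $V\setminus B$ is a smaller lobe, a contradiction.

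*Claim 4.* $\sigma(G)\le\sigma(G[Y])+j$.

*Proof.* Let $zt$ be split at $z$ in $G$. Let $p\in W$ and $p'\in W'$ be neighbors of $t$ in different components of $G-N[z]$. By Claim 2, $z\in Y$. We consider two cases.

*Case 1. $t\in X$.* Then $z\in A\cup\{u\}$ and $p,p'\in X$. By Claim 3, each of $W,W'$ contains an edge between $X$ and $Y$, and hence a node of $(A\cup\{u\})\setminus N[z]$. Therefore $z\ne u$. So $z\in A$, and each of $W,W'$ contains a node of $A$. It follows that $uz$ is split at $z$ in $G[Y]$.

*Case 2. $t\in Y$.* Assume that $zt$ is not an edge $ua$ where $a\in A$ has a neighbor in $X$. We show that $W$ contains a neighbor of $t$ in $Y$. The same then holds for $W'$, so $zt$ is split in $G[Y]$.

If $p\in Y$ there is nothing to prove, so let $p\in X$. Then $t\in A\cup\{u\}$. By our assumption, $z\ne u$ and $z$ has no neighbor in $X$. Hence the component of $G[X]$ containing $p$ lies in $W$. As $t$ is not a cut node, this component has a neighbor $s\in A\cup\{u\}$ other than $t$.

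If $t=u$, then $s$ and $z$ are distinct nodes of $A$, so $s\in W$ is the required neighbor. If $t\in A$, then $N[z]$ meets $A\cup\{u\}$ only in $t$. So $s$ and $u$ belong to $W$, and $u$ is the required neighbor.

Now consider the edges that are split in $G$ but are not split edges of $G[Y]$. Each of them joins a node $a\in A$ having a neighbor in $X$ either to $u$ or to $X$. By Case 1, if one of them joins $a$ to $X$, then $ua$ is not among them. So their number at $a$ is at most the number of edges from $a$ to $X$. Summing over $a$ proves the claim.

*Claim 5.* At least $3j$ edges have an end in $X$.

*Proof.* Let $Q$ be a component of $G-N[u]$ contained in $X$, and let $j_Q$ be the number of edges between $Q$ and $N[u]$. Each of the $j$ edges between $A$ and $X$ is counted by some $j_Q$. So it suffices to find $2j_Q$ edges inside $Q$.

The $j_Q$ edges have distinct ends $p_i$ in $Q$, all on the side of $u$. Each $p_i$ has a neighbor $q_i$ in $Q$, and the $q_i$ are distinct because the girth is at least eight. The $q_i$ are pairwise nonadjacent, and all their neighbors are in $Q$. Each has degree at least two, so the claim follows.

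By Claims 4 and 5 and the induction hypothesis,
$$e(G)-3\sigma(G)\ge e(G[Y])-3\sigma(G[Y])\ge8. \qquad □$$

**Theorem 4.2.** *A linear balanced graph with $e\ge1$ edges has a free set of more than $2e/3$ edges. If the graph contains a cycle, it has a free set of at least $(2e+8)/3$ edges.*

**Proof.** Take all bridges and, in each 2-connected block, the edges that are not split in that block. A cycle and its chords lie in a single block, so this set is free by Theorem 3.3. By Theorem 4.1, a 2-connected block with $e'$ edges has at most $(e'-8)/3$ edges outside the set. □

The following graphs are subdivisions of those introduced by Pohoata and by Davies in the study of treewidth; see Alecu, Chudnovsky, Hajebi and Spirkl (2023).

**Example 4.3.** The graph $P(k,t)$ consists of nodes $x_1,\dots,x_t$ and $k$ disjoint paths
$$L_i=a_{i1},b_{i1},a_{i2},b_{i2},\dots,a_{it},$$
with $x_j$ adjacent to $a_{ij}$ for all $i,j$.

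Every hole contains at least two of the nodes $x_j$. If $x_j$ and $x_{j'}$ are consecutive among these along the hole, they are joined by a segment of length $2|j-j'|+2$ that runs along some $L_i$. No $x_h$ with $h$ strictly between $j$ and $j'$ is on the hole, as it would give a chord. Hence the hole contains exactly two nodes $x_j,x_{j'}$, and its length is $4|j-j'|+4$. So $P(k,t)$ is linear and balanced.

The graph $P(3,t)$ has $e=9t-6$ edges. For $1<j<t$, go from $x_j$ to $x_{j-1}$ along $L_2$, then to $x_{j+1}$ along $L_1$, and back to $x_j$ along $L_3$. This cycle has length 14 and the unique chord $x_ja_{1j}$. By symmetry, there are $3(t-2)=e/3-4$ edges whose individual deletion creates an odd hole.

## 5. Pieces with no star cutset

In this section we find a part of the graph that can be removed in inductive arguments. The first lemma adapts Lemma 4.1 of Aboulker et al. (2014), with the addition that the part avoids a prescribed edge and its neighbors.

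A *piece* of $G$ is a component of $G-(N[u]\cup N[v])$ for some edge $uv$.

**Lemma 5.1.** *Let $G$ be 2-connected, linear and balanced, and let $u_0v_0$ be an edge. Then $G$ has a piece $K$, defined by an edge $uv$ and disjoint from $N[u_0]\cup N[v_0]$, with the following property. If $S$ is the set of nodes outside $K$ with a neighbor in $K$, then $H=G[K\cup S\cup\{u,v\}]$ is 2-connected and has no star cutset.*

**Proof.** Since $N[u_0]\cup N[v_0]$ induces a tree, the edge $u_0v_0$ defines a piece. Let $K$ be an inclusionwise minimal piece contained in it. Minimality gives:

(∗) There is no nonempty $Q\subsetneq K$ and edge $xy$ such that $Q$ avoids $N[x]\cup N[y]$ and all neighbors of $Q$ outside $Q$ lie in $N[x]\cup N[y]$.

Write $S=A\cup B$, where the nodes of $A$ are adjacent to $u$ and those of $B$ to $v$. Then $T=S\cup\{u,v\}$ induces a tree, $|S|\ge2$, and each node of $K$ has at most one neighbor in $S$.

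If $B=\emptyset$ and $a\in A$, then $K\setminus N[a]$ and the edge $ua$ contradict (∗). So $B\ne\emptyset$, and likewise $A\ne\emptyset$. Hence deleting a node of $T$ leaves $H$ connected. So does deleting a node $w\in K$, because each component of $K-w$ has a neighbor in $S$. Thus $H$ is 2-connected.

Up to symmetry, there are three cases for a node $z$ of $H$.

*Case 1. $z=u$.* Then $H-N[z]$ is induced by $K\cup B$, which is connected.

*Case 2. $z\in A$.* The set $B\cup\{v\}$ lies in one component of $H-N[z]$. Suppose $R$ is another. Every node of $A\setminus\{z\}$ has a neighbor in $K\setminus N[z]$, so $R\cap K\ne\emptyset$. Then $R\cap K$ and the edge $uz$ contradict (∗).

*Case 3. $z\in K$.* The set $T\setminus N[z]$ is connected, since it omits at most one leaf of $T$. Any other component $R$ of $H-N[z]$ lies in $K$ and is a component of $G-N[z]$. By Remark 2.2, two neighbors $y,y'$ of $z$ have neighbors in $R$. By linearity, a neighbor of $y'$ in $R$ is not adjacent to $y$. So $R\setminus N[y]$ and the edge $zy$ contradict (∗). □

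From now on, levels in $H$ refer to the edge $uv$. The far nodes of $H$ are the nodes of $K$ with no neighbor in $S$.

By Theorem 2.3(ii), $H$ has no odd cycle. Consequently, *two nodes of $H$ joined by three internally disjoint paths are on the same side*. Indeed, among three odd lengths two are congruent modulo 4, and the corresponding paths would form an odd cycle.

Dirac (1967) and Plummer (1968) showed that every cycle of a minimally 2-connected graph contains a node of degree two. For $H$ we need to know where such a node lies.

**Lemma 5.2.** *Every cycle of $H$ contains a far node of degree two.*

**Proof.** Suppose all far nodes of a cycle $C$ have degree at least three. By Remark 2.1, $C$ has an edge $xy$ with both ends far. We first consider any such edge.

Since $x$ and $y$ are on opposite sides, $H-xy$ is not 2-connected. Its blocks therefore form a chain, with $x$ and $y$ in the two end blocks and neither a cut node. Let $E(x,y)$ be the block containing $x$, and let $w$ be its cut node. This block is 2-connected because $d(x)\ge3$. Thus $x$ and $w$ are joined by three internally disjoint paths, two in the block and one through $y$. So they are on the same side. They are the only nodes of the block with neighbors outside it.

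One of $E(x,y)$ and $E(y,x)$ does not contain the edge $uv$. Choose the edge $xy$ and its end $x$ so that $E=E(x,y)$ does not contain $uv$ and is as small as possible. Let $x_1\ne y$ be the other neighbor of $x$ along $C$. Then $x_1\in E\setminus\{x,w\}$.

*Case 1. $x_1$ is far.* The block $E(x_1,x)$ is 2-connected and avoids $x$. In $H-x$, node $w$ separates $x_1$ from the nodes outside $E$. So $E(x_1,x)$ is properly contained in $E$, contrary to our choice.

*Case 2. $x_1$ has level two.* By symmetry there is a path $x_1,a,u$ with $a\in S$. Then $a\in E$. If $a\ne w$, then $u\in E$. As $u$ is not on the side of $x$ and $w$, the edge $uv$ would then be in $E$. So $a=w$, and $N[x_1]$ contains both $x$ and $w$.

Since $E$ contains a cycle, it has a node outside $N[x_1]$. The set $N[x_1]$ separates this node from $y$, contrary to Lemma 5.1. □

**Corollary 5.3.** *Let $e_K$ be the number of edges with an end in $K$. Then $H$ has a stable set of $e_K-|K|$ far nodes of degree two.*

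**Proof.** As $T$ induces a tree, $e_K-|K|$ is the cyclomatic number of $H$. By Lemma 5.2, there is a minimal set $I$ of far nodes of degree two that meets all cycles. Adjacent nodes of degree two lie on the same cycles, so $I$ is stable. Deleting a node of degree at most two lowers the cyclomatic number by at most one, so $|I|\ge e_K-|K|$. □

## 6. Stable sets and nodes of small degree

### 6.1. Stable sets

**Theorem 6.1.** *Let $G$ be a connected linear balanced graph and let $u_0v_0$ be an edge. Then $G$ has a stable set of $e(G)-n(G)+1$ nodes, all far from $u_0v_0$.*

**Proof.** We use induction on $n(G)$. The case of a single edge is trivial.

Suppose $G$ has a cut node $z$. Write $G$ as the union of two smaller connected graphs that share only $z$. Apply the induction hypothesis to the one containing $u_0v_0$, and to the other with an edge at $z$. The union of the two stable sets is as required.

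If $G$ is 2-connected, take $K$ as in Lemma 5.1. The graph $G-K$ is connected, and its cyclomatic number is smaller by $e_K-|K|$. Take the stable set given by induction for $G-K$ and add the set of Corollary 5.3. The added nodes have all their neighbors in $K$, so the union is stable. Since $K$ avoids $N[u_0]\cup N[v_0]$, every node of the union is far from $u_0v_0$ in $G$. □

**Corollary 6.2.** *Let $G$ be a linear balanced graph with $n\ge1$ nodes, maximum degree $\Delta$ and a maximum matching of size $\rho$. Then*
$$e(G)\le 2n-\rho-\Delta-1.$$
*In particular, a linear balanced matrix of order $k$ with nonzero permanent has fewer than $3k$ ones, and a cycle of length $L$ in $G$ has fewer than $L/2$ chords.*

**Proof.** It suffices to treat connected graphs with an edge. Apply Theorem 6.1 with $d(u_0)=\Delta$, and add the neighbors of $u_0$ to the stable set. By König's theorem,
$$e(G)-n+1+\Delta\le n-\rho.$$
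For the matrix, $n=2k$ and $\rho=k$. For the cycle, apply the inequality to the subgraph induced by its nodes, where $n=L$ and $\rho=L/2$. □

A nonsingular (0,1) matrix has nonzero permanent, so the bound applies to it. To see that the constant 3 is sharp, let $M$ be the edge-node incidence matrix of $K_{t,t}$. The matrix
$$\begin{pmatrix}I&M\\0&I\end{pmatrix}$$
is linear and nonsingular and has no odd cycle. Its order is $k=t^2+2t$, and it has $3k-4t$ ones.

For chords, consider the cycle of $P(2h,2h)$ that visits $x_1,x_{h+1},x_2,x_{h+2},\dots,x_h,x_{2h}$ in this order, using a new path $L_i$ for each step. It has length $L=4h^2+4h$ and $L/2-4h$ chords.

### 6.2. Nodes of small degree

**Theorem 6.3.** *At least one tenth of the nodes of a linear balanced graph have degree at most two.*

**Proof.** Give a node weight 9 if its degree is at most one, 8 if its degree is two, and $-1$ otherwise. It suffices to show that the total weight $w(G)$ is nonnegative. We use induction on $n(G)$.

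Adding an edge at a node lowers the weight of that node by at most 9. So if $d(z)\le1$, then $w(G)\ge w(G-z)\ge0$.

Otherwise, take an end block of $G$; it is 2-connected. Apply Lemma 5.1 to it, with $u_0$ its cut node if it has one. The nodes of $K$ then have the same degrees in $H$ as in $G$.

Let $n_2$ and $n_3$ count the nodes of $K$ of degree two and of degree at least three. Define $j_2,j_3$ in the same way for the nodes of level two, and $l_2,l_3$ for those of level three. There are $j=j_2+j_3$ edges between $K$ and $S$, so
$$w(G)-w(G-K)\ge 8n_2-n_3-9j.$$

By Corollary 5.3,
$$2(n_2-j_2)\ge 2(e_K-|K|)=j+\sum_{x\in K}(d(x)-2)\ge j+n_3. \tag{1}$$
Moreover $n_2\ge j_2+l_2$ and $n_3\ge j_3+l_3$, and Remark 2.1 gives $l_2+l_3\ge j_2+2j_3$. Adding these three inequalities to (1) yields
$$3n_2\ge j+4j_2+3j_3\ge4j.$$
Using (1) again, $8n_2-n_3\ge6n_2+j\ge9j$. Hence $w(G)\ge w(G-K)\ge0$. □

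## 7. The maximum number of ones

Define
$$D(G)=2n(G)-e(G),\qquad g(n)=\lceil2\sqrt n\,\rceil+\lceil2\sqrt{n+1}\,\rceil-4.$$

**Theorem 7.1.** *For $n\ge2$, the minimum of $D(G)$ over the linear balanced graphs with $n$ nodes is $g(n)$.*

**Proof.** We first show that $g(n)$ is attained. Let $b=\lceil2\sqrt{n+1}\,\rceil-2$, so that $b\le n\le b+\lfloor b^2/4\rfloor$. Take a bipartite graph with $b$ nodes and $n-b$ edges, and subdivide each edge once. The result is linear, has no odd cycle, and has $D=2b$. This equals $g(n)$ if $\lceil2\sqrt n\,\rceil=b+2$. Otherwise $\lceil2\sqrt n\,\rceil=b+1$. In that case take the graph so constructed on $n-1$ nodes and attach a pendant node, which gives $D=2b-1=g(n)$.

For the lower bound we use three numerical facts.

(a) *$g(n)\le g(n-1)+1$ for $n\ge3$.* For $n\ge5$ this follows from $2\sqrt{n+1}-2\sqrt{n-1}\le1$. Also $g(2),g(3),g(4)$ equal $3,4,5$.

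(b) *$g(n)+4\ge4\sqrt{n+1}$ for $n\ge8$.* Let $r=\lceil2\sqrt n\,\rceil$. Either $r\ge2\sqrt{n+1}$, or $g(n)+4=2r+1$ and $(2r+1)^2\ge16n+4r+1\ge16(n+1)$.

(c) *If $D$ is an integer and $D+3\ge4\sqrt{n+1}$, then $D\ge g(n)$.* This holds because $g(n)+4<4\sqrt{n+1}+2$.

We argue by induction on $n$; the case $n=2$ is clear. If $G$ has a node of degree at most one, delete it and use (a). So assume that all degrees are at least two.

In Cases 1 and 2 below we find two smaller induced subgraphs $G_1,G_2$, each containing a cycle. Put $n_i=n(G_i)$ and $y_i=D(G_i)+4$. By induction and (b), $y_i^2\ge16(n_i+1)$, and in particular $y_i\ge12$. Hence, for every $c$,
$$(y_1+y_2-c)^2\ge16(n_1+n_2+2)+2(y_1-c)(y_2-c)-c^2. \tag{2}$$

*Case 1. $G$ is not 2-connected, or has a partition as in Theorem 2.4.* The two parts of a separation (each including the cut node, if one is used) satisfy $n\le n_1+n_2$ and $D(G)\ge D(G_1)+D(G_2)-2$. Thus $D(G)+3\ge y_1+y_2-7$. By (2) with $c=7$, we get $(D(G)+3)^2\ge16(n+1)$, and (c) applies.

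*Case 2. $G$ is 2-connected and has a star cutset $N[x]$.* Let $Q_1$ be one component of $G-N[x]$, and let $Q_2$ be the union of the others. Let $A_i$ be the set of neighbors of $x$ that have a neighbor in $Q_i$, and let $G_i=G[Q_i\cup A_i\cup\{x\}]$. Each $G_i$ is connected and, by Remark 2.2, has all degrees at least two.

Put $k=|A_1\cap A_2|$. Since $x$ is not a cut node, $k\ge1$. Every neighbor of $x$ is in $A_1\cup A_2$, so
$$n=n_1+n_2-k-1,\qquad D(G)+3=y_1+y_2-(k+7).$$

Apply Theorem 6.1 to $G_i$ and an edge $xa$. At least $2k+2$ nodes are not far from this edge: the node $x$, $k$ nodes of $A_i$, a further neighbor of each of these, and a node at distance two from $a$ outside $A_i$. By Remark 2.1, some far node is outside the stable set. Therefore
$$n_i\ge(2k+3)+(e(G_i)-n_i+1),$$
that is, $y_i\ge2k+8$.

By (2) with $c=k+7$, and (c), it suffices to show that
$$2(y_1-c)(y_2-c)-c^2+16(k+2)\ge0.$$
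For $k\ge2$, the left side is at least $2(k+1)^2-(k+7)^2+16(k+2)=k^2+6k-15>0$. For $k=1$, the bound $y_i\ge12$ shows that it is at least 16.

*Case 3. Neither of the above holds.* By Theorem 2.3(ii), $G$ has no odd cycle. By Theorem 2.4, all nodes on one side have degree two. Let the other side have $b$ nodes, so that $D(G)=2b$.

Then $G$ is the subdivision of a graph on $b$ nodes. That graph is simple because $G$ is linear, and bipartite because $G$ has no odd cycle. So $n\le b+b^2/4$, which gives $b+2\ge\lceil2\sqrt{n+1}\,\rceil$. Hence $D(G)\ge g(n)$. □

## 8. Concluding remarks and a conjecture

Theorem 4.2 has no analogue for all balanced matrices. Take a large square matrix with ones in the positions $(i,j)$ such that $|i-j|\le w$. The ones in each row are consecutive, so the matrix is balanced. Away from the border, each entry with $|i-j|<w$ is the unique chord of the cycle on rows $j-w,i,j+w$ and columns $i-w,j,i+w$. So the proportion of ones that can be deleted singly is at most about $2/(2w+1)$.

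Two constants remain undetermined. Theorem 4.2 and Example 4.3 leave a gap between $(2e+8)/3$ and $(2e+12)/3$, and we do not know the best fraction in Theorem 6.3.

Theorem 7.1 fixes only the total number of rows and columns, and its extremal matrices are far from square. The direct sum of one of them with its transpose is a matrix of order $k$ with $4k-8\sqrt k+O(1)$ ones. The upper bound given by the theorem is $4k-4\sqrt{2k}+O(1)$. We expect the construction to be optimal up to an additive constant.

**Conjecture.** A linear balanced matrix of order $k$ has at most $4k-8\sqrt k+O(1)$ ones.
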